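# Synchrony certifies recall in an oscillator associative memory at small extensive loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aonishi, Kurata and Okada found numerically that a Hebbian network of oscillators with scattered natural frequencies signals successful recall through its synchrony. We prove a sharp form of this observation for $N$ oscillators storing up to $\alpha_0N$ random non-binary phase patterns, where $\alpha_0>0$ is small and depends on the accuracy required. The frequency density may be any symmetric, unimodal, Lipschitz density for which Kuramoto's theory predicts partial but not complete entrainment. With high probability, the following holds to the prescribed accuracy for every initial condition and every sufficiently long time window. The largest frequency cluster is no larger than Kuramoto's entrained fraction. It comes close to that size if and only if the overlaps stay, for most of the window, close to those of Kuramoto's state built on a single stored pattern. For binary patterns this equivalence is false.

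---

A recalled memory is useful only if it can be told apart from a spurious one. In a network of oscillators one would like to make this distinction from synchrony, which can be measured without knowing the stored patterns. The difficulty is that a network with scattered natural frequencies is both frustrated and out of equilibrium, so its spurious states cannot be listed as the minima of an energy.

Two theories form the background of this problem. Kuramoto [1] calculated the entrained fraction of uniformly coupled oscillators with scattered frequencies, and Cook [2] calculated the capacity of a memory made of identical oscillators. Aonishi, Kurata and Okada [3] joined the two by means of the self-consistent signal-to-noise analysis (SCSNA) [4]. In their simulations, retrieval states were entrained and spurious states were not when the scatter was suitably chosen, and they proposed this difference as a test of recall. Their theory assumes time-independent local fields. They left the spurious states open, expecting that replica symmetry breaking would be needed. The related analyses [5,6] also rest on the SCSNA.

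The rigorous literature concerns other situations. For uniform coupling, it covers the local stability of Kuramoto's state in the continuum limit [7,8], the global decay of coherence at weak coupling [9], and entrained clusters in finite populations at strong coupling [10,11]. Recent oscillator memories control spurious states by redesigning the coupling [12,13]. We know of no previous theorem relating the synchrony of the model of [3] to recall.

In this paper we bound the synchrony of all trajectories of that model at once, and show that at small loading only recall attains the bound. No stationarity, stability or replica ansatz is assumed. Stationary, periodic and chaotic spurious states are therefore covered together.

The network of [3] is

$$\frac{d\phi_i}{dt}=\omega_i+\operatorname{Im}(h_i\bar s_i),\qquad s_i=e^{i\phi_i},\qquad h_i=\sum_{j=1}^N C_{ij}s_j, \tag{1}$$

with Hebbian couplings and overlaps

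$$C_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\bar\xi_j^\mu,\qquad m^\mu=\frac1N\sum_{j=1}^N\bar\xi_j^\mu s_j . \tag{2}$$

Thus $h_i=\xi_i\cdot m=\sum_\mu\xi_i^\mu m^\mu$. We write $|m|$ for the Euclidean norm on $\mathbb C^p$. Two assumptions are made throughout.

**(G)** The $\omega_i$ are independent, with a density $g$ that is even, Lipschitz and nonincreasing on $[0,\infty)$, and $g(0)>2/\pi$.

**(P)** The $\xi_i^\mu$ are independent and identically distributed on the unit circle, have mean zero, and are independent of the frequencies.

Put $\tau=|\mathbb E\xi^2|$. The uniform phases of [3] have $\tau=0$, and $\tau=1$ holds exactly for binary patterns $\xi=\pm\xi_0$. For the Gaussian density of width $\sigma$, (G) means $\sigma<\sqrt{\pi/8}\approx0.627$. This is the whole range in which [3] finds a retrieval phase.

Kuramoto's order parameter $b\in(0,1)$ is the unique positive solution of

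$$\int_{-1}^1g(bx)\sqrt{1-x^2}\,dx=1 . \tag{3}$$

Note that $g(b)<g(0)$, since otherwise (3) would give $g(0)=2/\pi$. His entrained fraction $r_*$ and resultant frequency $R_*$ are

$$G(x)=\int_{-x}^xg,\qquad r_*=G(b),\qquad R_*(\omega)=\operatorname{sgn}(\omega)\sqrt{(\omega^2-b^2)_+}\,.$$

We write $[a_i]=N^{-1}\sum_ia_i$ for a population average and $\langle\cdot\rangle_I$ for the time average over a window $I$. The resultant frequency of oscillator $i$ is $\bar\omega_i=\langle\dot\phi_i\rangle_I$. The *synchrony* at resolution $\eta$ and the *recall error* are

$$S_\eta(I)=\max_{\Omega\in\mathbb R}\frac{\#\{i:|\bar\omega_i-\Omega|\le\eta\}}N,\qquad 
\mathcal E(I)=\Big\langle\min_{\mu,\psi}\big|m(t)-be^{i\psi}e_\mu\big|^2\Big\rangle_I ,$$

where $e_\mu$ is the $\mu$th coordinate vector. The minimizing pattern may depend on $t$. "With high probability" means with probability at least $1-e^{-cN}$ for all large $N$, where $c>0$ and the threshold on $N$ depend only on the fixed parameters.

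We relate $S_\eta$ to $\mathcal E$ in three steps.

- First, we treat the natural frequency as a complex variable. A sum rule then bounds how well any time-dependent field can align the population, and Kuramoto's steady field is the extremal case.
- Second, we show that the local fields are almost independent of the natural frequencies, uniformly over trajectories. This uses only the low rank of $C$.
- Finally, maximal synchrony forces $|h_i|$ to be nearly the same at all sites. A combination of non-binary patterns has this property only if it is nearly a single pattern.

The outcome is the following theorem, in which

$$c_*=\frac{(1-\tau^2)^2\,g(b)}{56\,b}.$$

**Theorem 1.** *Assume (G) and (P). For every $\varepsilon>0$ there are $\alpha_0,T_0,M,\delta>0$ such that, for $1\le p\le\alpha_0N$, the following statements hold with high probability. They hold simultaneously for all solutions of (1), all windows with $|I|\ge T_0$, and all $\eta>0$.*

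*(i) Synchrony bounds the recall error:*
$$S_\eta(I)\le r_*-c_*\,\mathcal E(I)+2g(b)\eta+\varepsilon .$$

*(ii) Recall determines the resultant frequencies:*
$$\big[\,|\bar\omega_i-R_*(\omega_i)|\,\big]\le\varepsilon+M\sqrt{\mathcal E(I)},\qquad 
S_\eta(I)\ge r_*-\varepsilon-\frac{\varepsilon+M\sqrt{\mathcal E(I)}}\eta .$$

*(iii) If $\tau=0$ and $\max_\mu|m^\mu(t)|\le\delta$ on $I$, as in a glass state, then*
$$S_\eta(I)\le G\big(\eta+\tfrac{\sqrt\pi}2b\big)+\varepsilon .$$

The constant $c_*$ is positive exactly when the patterns are not binary and $r_*<1$. This includes uniform phases with any Gaussian or Lorentzian density satisfying (G). In that case the theorem gives a test of recall.

**Corollary.** *Assume (G), (P), $\tau<1$ and $r_*<1$. For every $\varepsilon>0$ there are $\eta,\theta,\varepsilon',T_0,\alpha_0>0$ such that, for $p\le\alpha_0N$, with high probability, all solutions and all windows with $|I|\ge T_0$ satisfy*

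$$\mathcal E(I)\le\varepsilon'\quad\Longrightarrow\quad S_\eta(I)\ge r_*-\theta\quad\Longrightarrow\quad\mathcal E(I)\le\varepsilon .$$

*Proof.* Take $\theta=c_*\varepsilon/2$ and $\eta=\theta/(4g(b))$. Apply Theorem 1 with tolerance $\min(\theta,\theta\eta)/4$, and put $\varepsilon'=(\theta\eta/2M)^2$. ∎

The observation time $T_0$ does not grow with $N$ or $p$, and the threshold $r_*-\theta$ involves no knowledge of the individual patterns.

The dynamical part of the argument does not need random patterns. For a general matrix $C$ put $Q(t)=N^{-1}s^\dagger Cs$, which equals $|m|^2$ in the case (2).

**Theorem 2.** *Assume (G). For every $\varepsilon>0$ there are $\delta,T_0,M>0$ with the following property. Let $C$ be any fixed Hermitian positive semidefinite matrix with $\operatorname{rank}C\le\delta N$ and $\|C\|\le1+\delta$. With high probability over the frequencies, all solutions of (1), all windows with $|I|\ge T_0$ and all $\eta>0$ satisfy*

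$$\langle Q\rangle_I\le b^2+\varepsilon, \tag{4}$$
$$\big[\,|\bar\omega_i-R_*(\omega_i)|\,\big]\le\varepsilon+M\big(b^2-\langle Q\rangle_I\big)_+, \tag{5}$$
$$S_\eta(I)\le G\big(\eta+\langle[\,|h_i|\,]\rangle_I\big)+\varepsilon. \tag{6}$$

We begin the derivation with one oscillator in a prescribed field $h\in L^2(0,T)$. Until Lemma 4, $\langle\cdot\rangle$ is the average over $(0,T)$ and $q=\langle|h|^2\rangle$. For $\operatorname{Im}\omega\ge0$, let $z(t)$ solve

$$\dot z=i\omega z+\tfrac12(h-\bar hz^2),\qquad z(0)=0, \tag{7}$$

and put $A(\omega;h)=\langle\bar hz\rangle$. For real $\omega$ define

$$\Gamma(\omega;h)=\operatorname{Re}A,\qquad R(\omega;h)=\omega-\operatorname{Im}A .$$

The ingredients of the next lemma are classical. Equation (7) is the Möbius form of the phase equation [14,15]. The function $R+i\Gamma$ is a finite-time version of the Johnson–Moser Floquet exponent [16]. Part (c) is one half of the nonlinear Plancherel identity [17].

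**Lemma 1.**

*(a) $A$ is analytic for $\operatorname{Im}\omega>0$ and continuous up to the real axis. It satisfies $\operatorname{Re}A\ge0$, $|A|\le\sqrt q$ and $|A(iy)|\le q/(2y)$ for $y>0$.*

*(b) For real $\omega$, every solution of $\dot\phi=\omega+\operatorname{Im}(he^{-i\phi})$ satisfies*
$$\langle\operatorname{Re}(\bar he^{i\phi})\rangle\le\Gamma+2/T,\qquad|\langle\dot\phi\rangle-R|\le\pi/T .$$
*Moreover, $R$ is nondecreasing in $\omega$.*

*(c) $\int_{\mathbb R}\Gamma\,d\omega\le\pi q/2$.*

*(d) If $\omega_n\to\omega$ and $h_n\to h$ weakly in $L^2(0,T)$, then $A(\omega_n;h_n)\to A(\omega;h)$.*

*Proof.* We have $z=u/v$, where

$$\dot u=i\omega u+\tfrac12hv,\qquad\dot v=\tfrac12\bar hu,\qquad(u,v)(0)=(0,1). \tag{8}$$

Since $\frac d{dt}(|v|^2-|u|^2)=2|u|^2\operatorname{Im}\omega\ge0$, we get $|v|\ge1$ and $|z|<1$. Also $v(T)=e^{TA/2}$. These facts give all of (a) except its last bound. For $\omega=iy$, Eq. (7) gives

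$$\tfrac d{dt}|z|\le-y|z|+|h|/2 .$$

Young's convolution inequality yields $\langle|z|^2\rangle^{1/2}\le\sqrt q/(2y)$, and the last bound follows.

For real $\omega$, the function $s=e^{i\phi}$ also obeys the differential equation in (7). The solution of (8) starting from $(s(0),1)$ has second component $v+s(0)e^{i\omega t}\bar u$. Taking its logarithmic derivative, we find

$$\langle\bar hs\rangle=A+\frac2T\operatorname{Log}\big(1+s(0)\zeta\big),\qquad\zeta=e^{i\omega T}\,\frac{\bar u(T)}{v(T)},\qquad|\zeta|<1 .$$

The logarithm has real part at most $\ln2$ and imaginary part of modulus at most $\pi/2$. Since $\langle\dot\phi\rangle=\omega-\operatorname{Im}\langle\bar hs\rangle$, the two bounds in (b) follow.

The logarithm averages to zero when $s(0)$ is uniform on the circle. Hence $R$ is the mean of $\langle\dot\phi\rangle$ over the initial phase. For each initial phase, $\langle\dot\phi\rangle$ is nondecreasing in $\omega$ by the comparison principle. This proves (b).

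Poisson's formula and (a) give

$$\frac1\pi\int\frac{y^2\,\Gamma(x)}{x^2+y^2}\,dx=y\operatorname{Re}A(iy)\le\frac q2 .$$

Letting $y\to\infty$ proves (c).

In (d), the solutions $(u_n,v_n)$ are bounded and equicontinuous, and every uniform limit solves the integral form of (8). Hence $z_n\to z$ uniformly, which proves (d). ∎

We next compare $A$ with the function that belongs to Kuramoto's steady field. Let $\rho(\omega)=\sqrt{b^2-\omega^2}$ be the branch in the upper half-plane that is positive on $(-b,b)$. Then $\rho\sim-i\omega$ at infinity. The function $A_*=\rho+i\omega$ is bounded and analytic, and on the real axis

$$\operatorname{Re}A_*=\sqrt{(b^2-x^2)_+},\qquad x-\operatorname{Im}A_*=R_*(x).$$

The comparison uses the following solution of a mixed boundary problem [18]:

$$H(\omega)=\frac{\rho(\omega)}{\pi i}\int_{-b}^b\frac{g(y)\,dy}{(y-\omega)\rho(y)} . \tag{9}$$

If $g$ is replaced by $1$, the right side equals $1$. The function $(g-g(b))/\rho$ is Hölder continuous on $[-b,b]$ and vanishes at $\pm b$. Therefore $H$ is continuous on the closed half-plane. We need three properties of $H$.

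On $(-b,b)$, the Plemelj formula gives $H=g+iJ$, where $J$ is odd and

$$J(x)=\frac{2x\rho(x)}\pi\int_0^b\frac{g(y)-g(x)}{(x^2-y^2)\rho(y)}\,dy>0\qquad(0<x<b).$$

Positivity holds because $g$ is nonincreasing and not constant on $[0,b]$.

For real $|x|>b$, Eq. (9) is an average of $g$ over $(-b,b)$ with a positive weight of total mass one. So $H(x)$ is real and $H(x)>g(b)\ge g(x)$.

At infinity, the evenness of $g$ gives

$$H=\frac{2\Lambda}\pi+O(|\omega|^{-2}),\qquad\Lambda=\frac12\int_0^\pi g(b\cos\vartheta)\,d\vartheta .$$

Equation (3) reads $\int_0^\pi g(b\cos\vartheta)\sin^2\vartheta\,d\vartheta=1$. Consequently

$$1-\Lambda=\int_0^{\pi/4}\big(g(b\sin\vartheta)-g(b\cos\vartheta)\big)\cos2\vartheta\,d\vartheta>0 . \tag{10}$$

These properties and Lemma 1 show that the *deficit*

$$D(h)=\int_0^bJ(x)\big(R(x)-R(-x)\big)\,dx+\int_{|x|>b}\big(H(x)-g(x)\big)\Gamma(x)\,dx$$

is a sum of two nonnegative terms.

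**Lemma 2.** *For all $T$ and $h$,*
$$\int g\,\Gamma\,d\omega\le b^2+\Lambda(q-b^2)-D(h).$$

*Proof.* The function $(H-2\Lambda/\pi)A$ is analytic in the half-plane, continuous up to the axis, and $O(|\omega|^{-2})$. By Cauchy's theorem its integral over $\mathbb R$ vanishes. Taking real parts and using $\operatorname{Im}A=x-R$, we obtain

$$\int g\Gamma+D(h)=\frac{2\Lambda}\pi\int\Gamma+\int_{-b}^bxJ(x)\,dx . \tag{11}$$

The same calculation applies to $A_*$. Its deficit is zero, $\int\operatorname{Re}A_*=\pi b^2/2$, and $\int g\operatorname{Re}A_*=b^2$ by (3). The last integral in (11) is therefore $(1-\Lambda)b^2$. Now apply Lemma 1(c). ∎

A small deficit forces Kuramoto's resultant frequencies.

**Lemma 3.** *For every $\varepsilon>0$ there is $M$ such that, for all $T$ and $h$,*
$$\int g\,|R-R_*|\,d\omega\le\varepsilon(1+q)+MD(h).$$

*Proof.* We have $|R-R_*|\le\sqrt q+b$. This settles the case $q>K^2$ for a large $K=K(\varepsilon)$. For $q\le K^2$, it suffices to show that $D(h_n)\to0$ implies $\int g|R_n-R_*|\to0$, where the lengths $T_n$ are arbitrary.

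The $A_n$ are bounded by $K$. Along a subsequence they converge to a bounded analytic function $A$, locally uniformly in the half-plane and weak-* on the axis. By Helly's theorem we may also assume that $R_n$ converges pointwise to a nondecreasing function $R$. Then $R=x-\operatorname{Im}A$ almost everywhere.

The first term of the deficit forces $R$ to equal a constant $\Omega$ on $(-b,b)$. The second forces $\operatorname{Re}A=0$ almost everywhere outside that interval. Hence $W=\omega+iA-\Omega$ has purely imaginary boundary values on $(-b,b)$ and real boundary values outside.

By Schwarz reflection $W^2$ is entire. Since $W-\omega$ is bounded, $W^2$ is a monic quadratic polynomial. It is nonpositive on $(-b,b)$ and nonnegative outside, so $W^2=\omega^2-b^2$. Therefore $W=i\rho$, that is, $A=A_*-i\Omega$.

Both $A(iy)$ and $A_*(iy)$ tend to zero as $y\to\infty$, the former by Lemma 1(a). Thus $\Omega=0$ and $R=R_*$ almost everywhere. Dominated convergence completes the proof. ∎

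We turn to the second step. In the network, the field $h_i$ depends on $\omega_i$ and on the whole past. The next lemma shows that low rank prevents this dependence from affecting population averages.

**Lemma 4.** *Let $\mathcal H$ be a separable complex Hilbert space. Let $F:\mathbb R\times\mathcal H\to\mathbb R$ satisfy $|F(\omega,h)|\le1+\|h\|$, and suppose that $F(\omega_n,h_n)\to F(\omega,h)$ whenever $\omega_n\to\omega$ and $h_n\to h$ weakly.*

*For every $\varepsilon>0$ there is $\delta>0$ with the following property. For any fixed subspace $V\subset\mathbb C^N$ of dimension at most $\delta N$, with high probability,*

$$\Big|\,[F(\omega_i,h_i)]-\Big[\int g(\omega)F(\omega,h_i)\,d\omega\Big]\Big|\le\varepsilon$$

*for all families $(h_i)$ in $\mathcal H$ such that $[\|h_i\|^2]\le4$ and $(\ell(h_i))_i\in V$ for every bounded linear functional $\ell$.*

*Proof.* Let $K$ be large and $\gamma$ small. The ball $B$ of radius $K$ is weakly compact and metrizable, so $F$ is uniformly continuous on $[-K,K]\times B$. Hence there are finitely many conditions $\operatorname{Re}\ell(h)>t$, say $n$ of them, that divide $\mathcal H$ into cells with the following property. Within the part of a cell lying in $B$, the function $F(\omega,\cdot)$ varies by at most $\gamma$ for each $|\omega|\le K$.

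Choose a point of $B$ in each cell that meets $B$. Let $\tilde F(\omega,h)$ be the value of $F(\omega,\cdot)$ at the chosen point of the cell of $h$. Set $\tilde F=0$ if that cell misses $B$ or if $|\omega|>K$. Then $|\tilde F|\le1+K$ and

$$|F-\tilde F|\le\gamma+2(1+\|h\|)\big(\mathbf 1_{\|h\|>K}+\mathbf 1_{|\omega|>K}\big).$$

With high probability, the fraction of sites with $|\omega_i|>K$ is at most $\gamma+1-G(K)$. The fraction with $\|h_i\|>K$ is at most $4/K^2$. By the Cauchy–Schwarz inequality, we can choose $K$ and $\gamma$ so that replacing $F$ by $\tilde F$ changes each of the two averages by at most $\varepsilon/3$.

Each of the $n$ conditions selects a set of sites $\{i:y_i>t\}$, where $y$ lies in the real space $\operatorname{Re}V$ of dimension $d\le2\delta N$. The number of such sets is at most $\sum_{j\le d+1}\binom Nj$, the maximal number of regions cut out by $N$ hyperplanes in $\mathbb R^{d+1}$. So for large $N$ there are at most $e^{\chi(\delta)N}$ possible assignments of sites to cells, where $\chi(\delta)\to0$ as $\delta\to0$.

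For a fixed assignment, Hoeffding's inequality shows that the two averages of $\tilde F$ differ by more than $\varepsilon/3$ with probability at most

$$2\exp\Big(-\frac{\varepsilon^2N}{18(1+K)^2}\Big).$$

For small $\delta$, a union bound over the assignments proves the lemma. ∎

*Proof of Theorem 2.* We take $\delta\le1$ and let $V$ be the range of $C$. Since $C$ is positive semidefinite, at all times

$$Q=[\operatorname{Re}(\bar h_is_i)]\le2,\qquad[\,|h_i|^2]\le\|C\|\,Q\le Q+2\delta\le4 . \tag{12}$$

Let $M$ be the constant of Lemma 3 for the tolerance $\varepsilon/10$. Let $\gamma>0$ be small in terms of $\varepsilon$, $M$ and $\Lambda$, and put $T=4/\gamma$. Apply Lemma 4 with tolerance $\gamma$ to $F=\Gamma$ and to $F=|R-R_*|$, in the space $L^2(0,T)$ with norm $\langle|h|^2\rangle^{1/2}$. Its hypotheses hold by Lemma 1(a),(d). Take $\delta\le\gamma$ small enough for both applications.

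On any window of length $T$, the fields $h_i(\cdot)$ of any solution form an admissible family in Lemma 4. Lemmas 1(b), 4 and 2, followed by (12), give

$$\begin{aligned}
\langle Q\rangle&\le[\Gamma(\omega_i;h_i)]+\gamma\\
&\le b^2+\Lambda\big(\langle[\,|h_i|^2]\rangle-b^2\big)-[D(h_i)]+2\gamma\\
&\le b^2+\Lambda\big(\langle Q\rangle-b^2\big)-[D(h_i)]+4\gamma .
\end{aligned}$$

That is,

$$(1-\Lambda)\big(\langle Q\rangle-b^2\big)+[D(h_i)]\le4\gamma . \tag{13}$$

In the same way, Lemmas 1(b), 4 and 3 together with (13) give

$$\big[\,|\bar\omega_i-R_*(\omega_i)|\,\big]\le2\gamma+\frac\varepsilon2+4M\gamma+M(1-\Lambda)\big(b^2-\langle Q\rangle\big). \tag{14}$$

Divide a long window $I$ into windows of length $T$ and a shorter remainder. On the remainder, $Q\le2$ and $[\,|\bar\omega_i-R_*(\omega_i)|\,]\le3$. Average (13) and (14) over the pieces, using $D\ge0$, (10) and the triangle inequality. This proves (4) and (5) when $\gamma$ is small and $T_0/T$ is large.

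To prove (6), put $\beta_i=\langle|h_i|\rangle_I$. Then $|\bar\omega_i-\omega_i|\le\beta_i$ and $[\beta_i^2]\le4$. Let $\gamma\in(0,1)$ again be small.

If $K$ is large, then with high probability all but a fraction $\gamma$ of the sites have $|\omega_i|+\beta_i\le K$, whatever the trajectory. At a cost of $\gamma$, we may therefore intersect the band $[\Omega-\eta,\Omega+\eta]$ with $[-K,K]$. We then enlarge it to a band from a fixed finite family, with centre $\Omega'$ and half-width $\eta'\le\eta+\gamma$.

Next we use Maurey's sampling argument. Fix an integer $L\ge4/\gamma^3$, draw $t_1,\dots,t_L$ independently and uniformly from $I$, and put $\beta_i'=L^{-1}\sum_l|h_i(t_l)|$. The expectation of $[(\beta_i-\beta_i')^2]$ is at most $4/L\le\gamma^3$, so some choice of times achieves this bound. For that choice, $[\beta_i']\le[\beta_i]+\gamma$, and $\beta_i\le\beta_i'+\gamma$ at all but a fraction $\gamma$ of the sites. Each remaining site in the band satisfies

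$$|\omega_i-\Omega'|\le\eta'+\beta_i'+\gamma .$$

Apply Lemma 4 with tolerance $\gamma$ to the vectors $(h_i(t_l))_l\in\mathbb C^L$, with norm $(L^{-1}\sum_l|y_l|^2)^{1/2}$. Take a continuous $F$ with values in $[0,1]$ that equals $1$ where

$$|\omega-\Omega'|-\eta'-L^{-1}\sum_l|y_l|$$

is at most $\gamma$, and equals $0$ where it is at least $2\gamma$. Only finitely many such functions occur. Among intervals of a given length, $g$ gives most mass to the centred one, and $G$ is concave on $[0,\infty)$. Hence

$$S_\eta(I)\le3\gamma+[G(\eta+\beta_i'+3\gamma)]\le G(\eta+[\beta_i])+(3+8g(0))\gamma .$$

This proves (6), after decreasing $\delta$ if necessary. ∎

The last step concerns the patterns. Put $\kappa(m)=\mathbb E|\xi\cdot m|$, where $\xi$ is a fresh vector of $p$ independent pattern entries. The next lemma is an analogue, for phases, of the Friedgut–Kalai–Naor theorem on Boolean functions [19].

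**Lemma 5.** *Let $c_0=(1-\tau^2)^2/56$. For all $m\in\mathbb C^p$,*

$$\mathbb E\big(|\xi\cdot m|-b\big)^2\ge c_0\min_{\mu,\psi}|m-be^{i\psi}e_\mu|^2 .$$

*Proof.* Write $m=|m|n$ with $|n|=1$, and let $n_\infty=\max_\mu|n^\mu|$. The left side and the minimum equal, respectively,

$$(|m|-b)^2+2b|m|(1-\kappa(n)),\qquad(|m|-b)^2+2b|m|(1-n_\infty).$$

So it suffices to show that $1-\kappa(n)\ge c_0(1-n_\infty)$.

Let $X=|\xi\cdot n|^2$, and write

$$Y=X-1=\sum_{\mu<\nu}Y_{\mu\nu},\qquad Y_{\mu\nu}=2\operatorname{Re}(n^\mu\bar n^\nu\xi^\mu\bar\xi^\nu).$$

Put

$$P=\sum_{\mu<\nu}|n^\mu n^\nu|^2=\tfrac12\Big(1-\sum_\mu|n^\mu|^4\Big)\ge\tfrac12(1-n_\infty).$$

We may assume $P>0$. A product of $Y_{\mu\nu}$'s has mean zero if some index occurs only once. Since $\mathbb EY_{\mu\nu}^2=2|n^\mu n^\nu|^2+2\tau^2\operatorname{Re}\big((n^\mu\bar n^\nu)^2\big)$, we get

$$2(1-\tau^2)P\le\mathbb EY^2\le4P .$$

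Only a thrice-repeated pair or a triangle contributes to the third moment. Using $|n^\mu n^\nu|\le1/2$, we obtain

$$\mathbb EY^3\le8\sum_{\mu<\nu}|n^\mu n^\nu|^3+48\sum_{\mu<\nu<\lambda}|n^\mu n^\nu n^\lambda|^2\le4P+16P .$$

The Cauchy–Schwarz inequality and $(\sqrt X+1)^2\le2(Y+2)$ now give

$$(\mathbb EY^2)^2\le\mathbb E(\sqrt X-1)^2\;\mathbb E\big(Y^2(\sqrt X+1)^2\big)\le2(1-\kappa(n))\cdot56P .$$

Hence $1-\kappa(n)\ge(1-\tau^2)^2P/28$, which is the required bound. ∎

*Proof of Theorem 1.* Let $\gamma>0$ be small, and apply Theorem 2 with tolerance $\gamma$. We first check that, for small $\alpha_0$, with high probability the matrix (2) meets its hypotheses and

$$[\,|\xi_i\cdot m|\,]\le\kappa(m)+\gamma|m|\qquad\text{for all }m\in\mathbb C^p. \tag{15}$$

This is the usual net argument [20]. For a unit vector $n$, the variable $\xi\cdot n$ is sub-Gaussian with an absolute constant. By Bernstein's inequality, $[\,|\xi_i\cdot n|^2]$ and $[\,|\xi_i\cdot n|\,]$ are within $\gamma'$ of their means $1$ and $\kappa(n)$, except with probability $4e^{-c\gamma'^2N}$. A $\gamma'$-net of the unit sphere has at most $(3/\gamma')^{2p}$ points, so for small $\alpha_0$ both estimates hold on the whole net. It follows that

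$$\|C\|=\sup_{|n|=1}[\,|\xi_i\cdot n|^2]\le\frac{1+\gamma'}{(1-\gamma')^2}.$$

The functions $[\,|\xi_i\cdot n|\,]$ and $\kappa(n)$ have Lipschitz constants $\|C\|^{1/2}$ and $1$. Taking $\gamma'$ small gives the norm bound and (15). Finally, $\operatorname{rank}C\le p$.

We condition on such patterns. Since $|m|\le2$, Eqs. (6) and (15) give

$$S_\eta(I)\le G\big(\eta+\langle\kappa(m)\rangle_I+2\gamma\big)+\gamma . \tag{16}$$

Because $\mathbb E|\xi\cdot m|^2=|m|^2$, we have the identity

$$2b\,(\kappa(m)-b)=|m|^2-b^2-\mathbb E(|\xi\cdot m|-b)^2 .$$

Equation (4) and Lemma 5 therefore yield

$$2b\big(\langle\kappa(m)\rangle_I-b\big)\le\gamma-c_0\,\mathcal E(I).$$

Insert this in (16) and use the tangent bound $G(x)\le r_*+2g(b)(x-b)$. For small $\gamma$ this proves (i).

By the triangle and Cauchy–Schwarz inequalities, $b^2-\langle|m|^2\rangle_I\le2b\sqrt{\mathcal E(I)}$. So (5) gives the first part of (ii). With high probability, a fraction at least $r_*-\varepsilon$ of the sites have $|\omega_i|\le b$, and $R_*(\omega_i)=0$ at these sites. Markov's inequality gives the second part.

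For (iii), let $\tau=0$, $|m|\le2$ and $\max_\mu|m^\mu|\to0$. By Lindeberg's theorem, $\xi\cdot m$ approaches a circular complex Gaussian of variance $|m|^2$. Its second moment is bounded, so $\kappa(m)-\frac{\sqrt\pi}2|m|\to0$ uniformly. Now use (16) and $\langle|m|\rangle_I\le\sqrt{b^2+\gamma}$. ∎

We now compare these results with the earlier theories. The image of $g$ under $R_*$ is the distribution of resultant frequencies given in [3] at zero loading. Part (ii) shows that this distribution is approximately correct at small extensive loading whenever the recall error is small.

It remains to see that recall does occur, and what the other states look like. For this we use reference solutions with a fixed number $k$ of condensed patterns.

Draw each $\phi_i(0)$ independently, by a common rule that depends only on $\omega_i,\xi_i^1,\dots,\xi_i^k$. For a continuous curve $m_0(t)\in\mathbb C^k$, let $s_i^0=e^{i\phi_i^0}$ evolve from this initial phase in the field $h_i^0=\sum_{\mu\le k}\xi_i^\mu m_0^\mu(t)$. Call the rule and the curve *self-consistent* if

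$$\mathbb E\,\bar\xi_i^\mu s_i^0(t)=m_0^\mu(t)\qquad\text{for all }t\ge0\text{ and }\mu\le k .$$

We set $m_0^\mu=0$ for $\mu>k$.

**Proposition.** *Fix a self-consistent rule and curve, and let $T,\varepsilon>0$. There is $\alpha_0>0$ such that, for $k\le p\le\alpha_0N$, with probability tending to one, the solution of (1) with these initial phases satisfies*

$$\langle|m-m_0|^2\rangle_{[0,T]}\le\varepsilon,\qquad\sup_{t\le T}\,[(\phi_i-\phi_i^0)^2]\le\varepsilon .$$

*Proof.* Let $\zeta(t)$ be the distance between $m_0(t)$ and the overlap vector of $s^0(t)$. The first $k$ components contribute at most $k/N$ to $\mathbb E\langle\zeta^2\rangle$. Given $s^0$, the contributions of the other components are independent, with mean $1/N$ and second moment at most $3/N^2$. By Chebyshev's inequality, $\langle\zeta^2\rangle\le2\alpha_0$ with probability tending to one. We may also assume $\|C\|\le2$.

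Put $Z=[(\phi_i-\phi_i^0)^2]^{1/2}$. Then $|m-m_0|\le\sqrt2Z+\zeta$. Since $|h_i^0|\le k$,

$$\dot Z\le\sqrt2\,|m-m_0|+kZ\le(2+k)Z+\sqrt2\,\zeta,\qquad Z(0)=0 .$$

Gronwall's inequality finishes the proof. ∎

For a constant $m_0$, draw each phase from its stationary law in the field $h_i^0$. This is the stable fixed point if $|\omega_i|\le|h_i^0|$, and the invariant density otherwise. Kuramoto's calculation [1] turns self-consistency into

$$m_0^\mu=\mathbb E\big(\bar\xi^\mu h^0f(|h^0|)\big),\qquad f(a)=\int_{-1}^1g(ax)\sqrt{1-x^2}\,dx . \tag{17}$$

The locked reference oscillators do not move. So for any fixed $T,\eta,\varepsilon>0$ and small enough loading, the Proposition gives

$$S_\eta([0,T])\ge\mathbb E\,G(|h^0|)-\varepsilon .$$

Three solutions of (17) are of interest.

The first is $k=1$, $m_0=b$, since $f(b)=1$. This is a recall state, and it shows that the constant $r_*$ in Theorem 1 cannot be lowered.

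The second is the mixture $m_0=a(1,\dots,1)$ with $k\ge2$. By symmetry, (17) becomes $\mathbb E\,|h^0|^2f(|h^0|)=\mathbb E|h^0|^2$. It has a solution $a>0$ because $f(0)>1$ and $f(\infty)=0$. Thus, at fixed resolution, spurious states can also have a macroscopic peak in their frequency distribution. What certifies recall is the weight of the peak.

The third concerns binary patterns. For $m_0=b(1,i)/\sqrt2$ we have $|h^0|=b$ at every site, so (17) holds. This mixture has synchrony close to $r_*$, although its recall error is close to $(2-\sqrt2)b^2$. The Corollary is therefore false when $\tau=1$, so the condition on the patterns is necessary as well as sufficient. A related degeneracy of binary Hebbian networks of identical oscillators was studied in [21].

The Proposition also describes recall from a noisy cue when $g$ is a Lorentzian of half-width $\Delta<1/2$. Start from the first pattern, with independent wrapped-Cauchy phase errors $\vartheta_i$ such that $\mathbb Ee^{i\vartheta_i}=a>0$. The Ott–Antonsen reduction [15] gives the self-consistent curve

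$$\dot m_0=(\tfrac12-\Delta)m_0-\tfrac12m_0^3,\qquad m_0(0)=a,$$

which converges to $b=\sqrt{1-2\Delta}$. Hence, for non-binary patterns and small enough loading, the network passes the test on any fixed window that is long enough and begins after the transient. For uniform phases and $\Delta=1/4$, the synchrony of recall is $r_*\approx0.784$. By (iii), that of any glass state is at most about $0.758$, up to the stated errors.

Several questions remain open. Our $\alpha_0$ is obtained partly by compactness, and we do not claim that it reaches the loadings simulated in [3]. We have not verified the SCSNA corrections at positive loading. Theorem 1 holds on arbitrarily late and arbitrarily long windows, but we construct recalling trajectories only up to a fixed time, with $\alpha_0$ depending on that time. Finally, when $r_*=1$ the synchrony saturates and part (i) gives no information about recall.

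The interest of this model for neuroscience comes from the proposal that synchrony carries information about the outcome of a computation [3,22]. Within the stated range, the present theorems establish one precise version of that proposal. An observer who counts the cycles of the oscillators for a time independent of the network size can certify that a memory is being recalled, without knowing any of the memories.

---

[1] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[2] J. Cook, J. Phys. A **22**, 2057 (1989).

[3] T. Aonishi, K. Kurata and M. Okada, Phys. Rev. Lett. **82**, 2800 (1999); cond-mat/9808090.

[4] M. Shiino and T. Fukai, J. Phys. A **25**, L375 (1992).

[5] M. Yamana, M. Shiino and M. Yoshioka, cond-mat/9901301.

[6] M. Yoshioka and M. Shiino, cond-mat/9903316.

[7] R. Mirollo and S. H. Strogatz, J. Nonlinear Sci. **17**, 309 (2007).

[8] H. Dietert, B. Fernandez and D. Gérard-Varet, Commun. Pure Appl. Math. **71**, 953 (2018).

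[9] H. Dietert, J. Math. Pures Appl. **105**, 451 (2016); arXiv:1411.3752.

[10] F. De Smet and D. Aeyels, Physica D **234**, 81 (2007).

[11] J. C. Bronski and L. Wang, arXiv:2007.05485.

[12] A. Ogranovich, T. Guo, A. R. Venkatakrishnan, M. Shapiro, F. Bullo and F. Pasqualetti, arXiv:2604.01469.

[13] A. Allibhoy and F. Pasqualetti, arXiv:2610.39703.

[14] S. Watanabe and S. H. Strogatz, Physica D **74**, 197 (1994); S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009).

[15] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[16] R. Johnson and J. Moser, Commun. Math. Phys. **84**, 403 (1982).

[17] C. Muscalu, T. Tao and C. Thiele, Nonlinearity **16**, 219 (2003).

[18] N. I. Muskhelishvili, *Singular Integral Equations* (Noordhoff, 1953).

[19] E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. **29**, 427 (2002).

[20] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Chaps. 2 and 4.

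[21] R. W. Hölzel and K. Krischer, SIAM J. Appl. Dyn. Syst. **14**, 188 (2015).

[22] W. A. Phillips and W. Singer, Behav. Brain Sci. **20**, 657 (1997).
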